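\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ATL}{\mathsf{ATL}}
\newcommand{\co}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\U}{\mathbin{\mathcal U}}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathfrak A}
\newcommand{\B}{\mathfrak B}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\ctr}{\mathrm{ctr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rk}{\mathrm{rk}}

\title{How Far Can Exclusive Control Be Relaxed?\\
Satisfiability of ATL under Local Shared Control}
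\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In concurrent game structures with shared propositional control (CGS-SPC), several agents may control the same atom. The paper that introduced these structures studied model checking and left satisfiability open. We study satisfiability of Alternating-time Temporal Logic ($\ATL$) on \emph{local} structures, where the next value of an atom is an arbitrary function of the current state and of the actions of its controllers. Fix a graph saying which agents may share atoms, and a family of coalitions, including the empty one, that formulas may mention. We prove that satisfiability is decidable if and only if every cycle of the graph has a \emph{leader}: an agent on the cycle who belongs to every coalition of the family that meets the cycle. Otherwise it is undecidable already for next-time formulas of modal depth one. When there are at least two agents and all coalitions are allowed, we determine the complexity for every graph. Forests are complete for NEXPTIME, 2-NEXPTIME, 3-EXPTIME or 3-NEXPTIME, according to their longest path, and all other graphs are undecidable. In this setting, satisfiability reduces polynomially to exclusive control exactly when the graph is a disjoint union of stars.
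\end{abstract}

\section{Introduction}

Propositional control explains the abilities of an agent by the atoms whose truth values she can set. It underlies the logic $\mathsf{CL\text{-}PC}$ of van der Hoek and Wooldridge \cite{HW05} and the iterated boolean games of Gutierrez \emph{et al.} \cite{GHW15}. Belardinelli and Herzig \cite{BH16} used it to interpret Alternating-time Temporal Logic $\ATL$ \cite{AHK02}. In these works control is \emph{exclusive}: the sets of atoms of different agents are disjoint.

Gerbrandy \cite{Ger06} gave up exclusivity in $\mathsf{CL\text{-}PC}$ and found that satisfiability becomes undecidable from three agents on. Belardinelli \emph{et al.} \cite{BGH17} then introduced Concurrent Game Structures with Shared Propositional Control (CGS-SPC) and gave a polynomial reduction of their model checking problem to the exclusive case. The first question they left open is that of satisfiability and validity. As they point out, Gerbrandy's result does not answer it, because his modalities differ from those of $\ATL$. They also ask what shared control adds, given that it can be translated away.

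The aim of this paper is to answer both questions for $\ATL$. If the transition function is unconstrained, an agent can affect atoms that she does not control. The allocation of control then has no effect on validity, and one recovers ordinary $\ATL$, which is EXPTIME-complete \cite{GD06,WLWW06}. We therefore consider \emph{local} structures, in which the next value of an atom depends only on the current state and on the actions of its controllers. Exclusive control, threshold rules and aggregation games all have this property. We measure the departure from exclusivity by a \emph{sharing graph} $\Gamma$: two agents may control a common atom only if they are adjacent.

Our main result (Theorem~\ref{thm:main}) covers every graph $\Gamma$ and every family $\C$ of coalitions with $\emptyset\in\C$. Satisfiability on local structures, for formulas that mention only coalitions from $\C$, is decidable if and only if every cycle of $\Gamma$ contains an agent who belongs to all coalitions of $\C$ meeting that cycle. When the condition fails, the validities are not recursively enumerable, even in the next-time fragment. On unrestricted game structures that fragment is Coalition Logic, which is in PSPACE \cite{Pau02}.

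For the full language with at least two agents we obtain a complete classification (Theorem~\ref{thm:complexity}):
\begin{center}
\begin{tabular}{ll}
\toprule
Sharing graph & Satisfiability on local structures\\
\midrule
forest, longest path has at most 3 agents & NEXPTIME-complete\\
forest, longest path has 4 or 5 agents & 2-NEXPTIME-complete\\
forest, longest path has 6 agents & 3-EXPTIME-complete\\
forest, longest path has at least 7 agents & 3-NEXPTIME-complete\\
contains a cycle & undecidable\\
\bottomrule
\end{tabular}
\end{center}
Thus the reduction of \cite{BGH17} has no computable counterpart for satisfiability on local structures once three agents share atoms pairwise. With restricted families of coalitions, the decidable cases have no common elementary bound (Theorem~\ref{thm:tower}).

The closest earlier results concern richer languages. Gerbrandy's logic, group STIT \cite{HS08} and $\ATL$ with strategy contexts \cite{TW12} are undecidable because formulas can revise the choices of some agents while keeping the others fixed. Plain $\ATL$ cannot do this. Schwarzentruber \cite{Sch12} found decidable fragments of STIT by restricting the coalitions, for instance to nested ones, and Grossi \emph{et al.} \cite{GLS15} related STIT to propositional control. Two extreme cases of our criterion have first-order relatives. A triangle with all coalitions is close to the three-variable reduction classes \cite{BGG97}, and nested coalitions resemble stratified many-sorted logic \cite{ARS10}. We also use several standard devices: cycling through eventualities \cite{EH85}, letting agents select an outcome by a modular sum \cite{Pau02}, and nested counters \cite{Sto74}.

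Section~\ref{sec:framework} sets out the framework, and Section~\ref{sec:examples} gives examples and defines leaders. Section~\ref{sec:main} proves the main result, Section~\ref{sec:complexity} deals with complexity, and Section~\ref{sec:conclusion} concludes.

\section{Formal Framework}\label{sec:framework}

Let $N=\{1,\dots,n\}$ be the set of agents. Given sets $A_i$ for $i\in N$ and a coalition $C\subseteq N$, we write $A_C=\prod_{i\in C}A_i$. Its elements are \emph{$C$-tuples}, and $N$-tuples are \emph{profiles}. We put $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. The classes $h$-EXPTIME and $h$-NEXPTIME refer to time $\exp_h(\poly)$. Unless stated otherwise, $n$ is fixed and polynomials may depend on it.

\subsection{CGS with Local Shared Control}

\begin{definition}[Sharing graph]
A \emph{sharing graph} is a simple undirected graph $\Gamma$ on $N$. A \emph{clique} is a possibly empty set of pairwise adjacent agents. For every clique $K$ there is an infinite supply of atoms $p$ whose set of \emph{controllers} $\ctr(p)$ is $K$. An atom with exactly one controller is \emph{private}.
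\end{definition}

\begin{definition}[Local CGS-SPC]
A \emph{CGS-SPC} over $\Gamma$ is a tuple $\mathcal G=\langle N,\Phi_0,\dots,\Phi_n,S,d,\tau\rangle$ built on a finite set $\Phi$ of atoms, where:
\begin{itemize}
\item $\Phi_i=\{p\in\Phi\mid i\in\ctr(p)\}$ for $i\in N$, and $\Phi_0$ consists of the atoms without controllers;
\item $S=2^\Phi$ is the set of states;
\item the protocol $d$ gives a nonempty set $d(i,s)\subseteq 2^{\Phi_i}$ of actions enabled for $i$ at $s$;
\item $\tau$ gives a successor $\tau(s,\alpha)\in S$ for every state $s$ and enabled profile $\alpha$.
\end{itemize}
It is \emph{local} if $\tau(s,\alpha)$ and $\tau(s,\alpha')$ agree on $p$ whenever $\alpha$ and $\alpha'$ agree on $\ctr(p)$.
\end{definition}

Apart from the graph and the last sentence, this is the definition of \cite{BGH17}. Observe that the next value of $p$ may depend on the whole actions of its controllers, and not just on their votes on $p$.

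\subsection{ATL and its Satisfiability Problem}

Throughout, $\C$ is a family of coalitions with $\emptyset\in\C$, so that the universal path quantifier is available. The formulas of $\ATL(\C)$ are given by
\[
\varphi ::= p\mid\neg\varphi\mid\varphi\lor\varphi\mid\co{C}\nx\varphi\mid\co{C}(\varphi\U\varphi)\mid\co{C}\Box\varphi\qquad(C\in\C).
\]
A $C$-tuple \emph{forces} a set $X$ of states at $s$ if every enabled profile extending it leads into $X$. Let $\Pre_C(X)$ be the set of states where some enabled $C$-tuple forces $X$. Writing $\|\varphi\|$ for the set of states satisfying $\varphi$, the strategic clauses are
\begin{align*}
\|\co{C}\nx\psi\|&=\Pre_C(\|\psi\|),\\
\|\co{C}(\chi\U\psi)\|&=\mu X.\ \|\psi\|\cup(\|\chi\|\cap\Pre_C(X)),\\
\|\co{C}\Box\psi\|&=\nu X.\ \|\psi\|\cap\Pre_C(X).
\end{align*}
They agree with the usual semantics by strategies, whether memoryless or with perfect recall \cite{AHK02}.

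\begin{definition}[Satisfiability Problem]
$\Sat(\Gamma,\C)$ asks whether a given formula of $\ATL(\C)$ holds at some state of some local CGS-SPC over $\Gamma$. The structure may have atoms that do not occur in the formula. We write $\Sat(\Gamma)$ for $\Sat(\Gamma,2^N)$.
\end{definition}

It is convenient to forget that states and actions are sets of atoms. A \emph{model} has a finite set $Q$ of states and a valuation of finitely many atoms at each state. At each $q\in Q$ it has nonempty finite action sets $A^q_i$ and a map $\tau^q:A^q_N\to Q$. We require that the value of $p$ at $\tau^q(\alpha)$ depend only on $q$ and on the restriction of $\alpha$ to $\ctr(p)$. Formulas are evaluated as above, in time polynomial in the formula and the explicit model.

\begin{lemma}\label{lem:models}
A formula is satisfiable in a local CGS-SPC over $\Gamma$ if and only if it is satisfiable in a model.
\end{lemma}
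\begin{proof}
Every local CGS-SPC is a model. Conversely, let the formula hold at a state $q_0$ of a model. Add an uncontrolled atom $u_q$ for each state $q$, and a private atom $w_{i,a}$ of $i$ for each action $a$ of $i$. Let $s(q,\alpha)$ consist of the atoms true at $\tau^q(\alpha)$, together with $u_q$ and all $w_{i,\alpha_i}$. We say that $s(q,\alpha)$ \emph{stands for} $\tau^q(\alpha)$, and that the valuation of $q_0$, with all new atoms false, stands for $q_0$.

At a valuation standing for $q$, agent $i$ may play $\{w_{i,a}\}$ for $a\in A_i^q$, and the profile corresponding to $\alpha$ leads to $s(q,\alpha)$. At any other valuation all agents play $\emptyset$ and nothing changes. This structure is local. The map ``stands for'' preserves the original atoms, the actions and the transitions, and hence the truth of formulas.
\end{proof}

If locality is dropped, the same encoding represents every finite concurrent game structure. This is why the unconstrained problem is ordinary $\ATL$ satisfiability.

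\section{Examples of Sharing Graphs}\label{sec:examples}

\begin{example}[Exclusive control]\label{ex:epc}
A CGS with exclusive propositional control (CGS-EPC) has only private atoms and $\tau(s,\alpha)=\bigcup_i\alpha_i$. It is local over the edgeless graph. Conversely, take a local structure over that graph. Replace each action of $i$ by the set of atoms of $\Phi_i$ that it makes true, and give the uncontrolled atoms to agent $1$, whose protocol dictates their values. The result is a CGS-EPC. So the two classes satisfy the same formulas over private atoms.

Locality matters already here. If $p$ and $q$ are private atoms of different agents, then $\co{\emptyset}\nx(p\lor q)\to(\co{\emptyset}\nx p\lor\co{\emptyset}\nx q)$ is valid on local structures, though not in ordinary $\ATL$.
\end{example}

\begin{example}[Aggregation and influence]
In the aggregation games of \cite{BGH17} every agent controls every issue, so they are local over the complete graph. Their influence games become local once the opinions of an agent are assigned to her influencers, whose actions determine the update. Two agents are then adjacent when they influence a common agent.
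\end{example}

\begin{definition}[Leader]
Agent $j$ \emph{dominates} agent $i$ if every coalition in $\C$ that contains $i$ also contains $j$. A \emph{leader} of a cycle of $\Gamma$ is an agent on the cycle who dominates every agent on the cycle.
\end{definition}

Cycles are simple, have at least three agents, and need not be induced. Domination is a preorder.

\begin{example}[Committees]
Let $\Gamma$ be a triangle on $\{1,2,3\}$. If $\C=\{\emptyset,\{1\},\{1,2\},\{1,3\},N\}$, then agent $1$ is a leader: she is a chair without whom no coalition forms. If $\C=\{\emptyset,\{1\},\{2\}\}$, there is no leader. In a larger graph different cycles may have different leaders. If $\C=2^N$, no cycle has one.
\end{example}

\section{The Frontier of Decidability}\label{sec:main}

We first show that decidability follows from a bound on the number of actions needed at a single state. We obtain such a bound for forests, and then whenever all cycles have leaders. Finally we show that a cycle without a leader yields undecidability.

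\subsection{Local Game Forms}

\begin{definition}[Form]
A \emph{form} $\A$ over $\Gamma$ consists of nonempty finite sets $A_i$ and a labelling $f_K:A_K\to\Lambda_K$ for every nonempty clique $K$. The \emph{type} of a profile $\alpha$ is $f(\alpha)=(f_K(\alpha_{|K}))_K$. For a $C$-tuple $a$, the set $\Out_\A(a)$ consists of the types of the profiles extending $a$.
\end{definition}

The \emph{restriction} of a form to a set of agents keeps only those agents and the cliques among them. Its types are the types \emph{on} that set.

\begin{definition}[Substitute]
A form $\B$ with the same label sets as $\A$ is a \emph{$\C$-substitute} for $\A$ if, for every $C\in\C\cup\{N\}$,
\[
\text{for each } b\in B_C\text{ there is } a\in A_C\text{ with }\Out_\A(a)\subseteq\Out_\B(b).\tag{$\dagger$}
\]
The pair $(\Gamma,\C)$ has \emph{bound} $g$ if every form with at most $T$ types has a $\C$-substitute with at most $g(T)$ actions per agent.
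\end{definition}

Intuitively, $(\dagger)$ says that $C$ gains no power. The cases $C=\emptyset$ and $C=N$ together say that $\A$ and $\B$ have the same types. A substitute for a substitute is again a substitute.

\begin{lemma}\label{lem:small}
If $(\Gamma,\C)$ has bound $g$, then every satisfiable $\varphi\in\ATL(\C)$ of length $\ell$ has a model with $m=2^{O(\ell)}$ states and at most $m\cdot g(2^{(n+1)\ell})$ actions per agent at each state.
\end{lemma}
\begin{proof}
\emph{Step 1: few states.} Take a model of $\varphi$. The \emph{theory} of a state is the set of subformulas of $\varphi$ true there. An \emph{eventuality} is a subformula $\co{C}(\chi\U\psi)$ or the negation of a subformula $\co{C}\Box\psi$. Each eventuality $e$ is a least fixpoint. The $e$-\emph{rank} of a state is the stage at which it enters this fixpoint. It is $0$ if $e$ is fulfilled at once and $\infty$ if $e$ is false. Order the eventualities cyclically, using a dummy one of constant rank $0$ if there are none.

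For each theory $t$ that occurs, choose a state $q(t,e)$ with theory $t$ and least $e$-rank, and call this rank $\rk_e(t)$. The new states are the pairs $(t,e)$, with the valuation and actions of $q(t,e)$. Suppose a profile leads from $q(t,e)$ to a state with theory $t'$. From $(t,e)$ it leads to $(t',e)$ if $\rk_e(t')<\rk_e(t)$, and otherwise to $(t',e^+)$, where $e^+$ follows $e$ in the cyclic order. Locality is preserved. Since ranks cannot decrease forever, every eventuality appears infinitely often as second component along every path.

We show by induction that a subformula holds at $(t,e)$ iff it belongs to $t$. Profiles lead to the same theories from $(t,e)$ as from $q(t,e)$. This settles the next-time case. It also shows that, for a fixpoint subformula $\xi$, the set $\{(t,e)\mid\xi\in t\}$ is a fixpoint of the defining operator.

It remains to fulfil an eventuality $e_0$ that is true according to $t$. The responsible side is $C$ for an until formula, and the opponents replying to $C$ for a negated $\Box$. At each state $(t',e')$ this side plays so as to lower the $e_0$-rank from $q(t',e')$ in the old model. Then $e_0$ stays true according to the current theory until it is fulfilled. If it is still pending when the second component becomes $e_0$, that component stays $e_0$ and $\rk_{e_0}$ decreases until it is $0$.

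\emph{Step 2: few actions.} Work in the model of Step 1, with $m$ states, and fix a state $q$. For each strategic subformula $\xi$ true at $q$, choose a tuple $a^\xi$ of its coalition that forces a set $X_\xi$, as follows. If $\xi=\co{C}\nx\psi$, let $X_\xi=\|\psi\|$. If $\xi=\co{C}\Box\psi$, let $X_\xi=\|\xi\|$. If $\xi$ is an until formula of positive rank at $q$, let $X_\xi$ be the set of states of smaller rank. Until formulas of rank $0$ need no choice.

Define a form $\A$ on the actions at $q$. The label $f_K$ records the next values of the atoms of $\varphi$ with controllers $K$. The label of an action of $i$ also records the formulas $\xi$ for which it is the $i$-component of $a^\xi$. The label sets depend only on $\varphi$ and allow at most $2^{(n+1)\ell}$ types.

Let $\B$ be any $\C$-substitute for $\A$. For each type $t$ of $\A$ fix a surjection
\[
\pi_t:\Z_m\to\{\tau^q(\alpha)\mid f(\alpha)=t\}.
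\]
The new actions of $i$ are the pairs $(b_i,r_i)\in B_i\times\Z_m$. A new profile leads to $\pi_t(\sum_ir_i)$, where $t$ is the type of $(b_i)_i$ in $\B$. This is local for the atoms of $\varphi$, and other atoms can be discarded. Two facts hold.

First, each $X_\xi$ can still be forced by the coalition $C$ of $\xi$. Since $\A$ and $\B$ have the same types, each member of $C$ has an action in $\B$ whose label records $\xi$. If they all play such actions, the resulting type belongs in $\A$ only to extensions of $a^\xi$. So the successor is in $X_\xi$.

Second, no $C\in\C$ can force a new set. For $C=N$ this is clear. Otherwise, let $(b,r)$ force $X$ and take $a$ as in $(\dagger)$. Any extension $\alpha$ of $a$ has the type of some extension of $b$, and an agent outside $C$ can adjust the sum so that the successor is $\tau^q(\alpha)$. Hence $a$ forces $X$.

Make this replacement at every state and argue by induction on subformulas. By the second fact, the extension of a strategic subformula cannot grow. By the first it cannot shrink, where for until we use induction on the rank.
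\end{proof}

\subsection{Forests}

For a forest $\Gamma$, let $\lambda(\Gamma)$ be the largest number of agents on a path. Once each tree is rooted, the \emph{height} of an agent is the largest number of edges on a downward path from her.

\begin{lemma}\label{lem:forest}
Let $\Gamma$ be a forest.
\begin{enumerate}
\item For any choice of roots, every form with at most $T$ types has a $2^N$-substitute in which each agent of height $h$ has at most $\exp_{\min(h,2)}(\poly(T))$ actions.
\item $(\Gamma,2^N)$ has bound $\poly(T)$ if $\lambda(\Gamma)\le3$, bound $\exp_1(\poly(T))$ if $\lambda(\Gamma)\le5$, and bound $\exp_2(\poly(T))$ in all cases.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $D_v$ consist of $v$ and her descendants. For a child $w$ of $v$, call $\{v\}\cup D_w$ a \emph{branch} at $v$. The \emph{signature} $\sigma(e)$ of an action $e\in A_v$ consists of its label and, for each branch at $v$ and each subset $C\ni v$ of that branch, the family
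\[
\{\Out(a)\mid a\in A_C,\ a_v=e\},
\]
computed in the restriction of $\A$ to the branch. A leaf has at most $T$ signatures. At height $1$ a signature is determined by the label and one set of types per branch, so there are at most $T2^{nT}$. At any height there are at most $\exp_2(\poly(T))$.

An action of $v$ in $\B$ consists of a signature occurring in $A_v$ and one number in $\Z_T$ for each edge at $v$. Its label is the one recorded in the signature. For each edge $vw$ and signatures $s,s'$ of $v,w$, fix a surjection from $\Z_T$ onto
\[
\{f_{vw}(e,e')\mid\sigma(e)=s,\ \sigma(e')=s'\}.
\]
The label of $vw$ in $\B$ is the image of the sum of the two numbers chosen for that edge. Either endpoint can thus select any label in this set without affecting other labels.

Fix $C\subseteq N$ and $b\in B_C$. We prove the following from the leaves upwards.
\begin{quote}
For each $v$ there is $a\in A_{C\cap D_v}$ such that every extension $\alpha\in A_{D_v}$ of $a$ has the same type on $D_v$ as some $\beta\in B_{D_v}$ that agrees with $b$ and in which $\beta_v$ has signature $\sigma(\alpha_v)$. If $v\in C$, then $a_v$ may be any prescribed action with the signature of $b_v$.
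\end{quote}

Suppose $v\notin C$. Let $a$ be the union of the tuples $a^w$ obtained for the children $w$. Given $\alpha$, choose $\beta$ on each $D_w$ by induction. Give $\beta_v$ the signature $\sigma(\alpha_v)$, and choose its numbers so that each edge $vw$ gets the label $f_{vw}(\alpha_v,\alpha_w)$.

Suppose $v\in C$, with prescribed action $e$. Since $v$ is fixed in both forms, the branches can be treated separately. For a child $w\notin C$, use $a^w$. Given $\alpha$, choose $\beta$ on $D_w$ by induction, and adjust the number of $\beta_w$ for $vw$ to get the label $f_{vw}(e,\alpha_w)$. For a child $w\in C$, the label of $(b_v,b_w)$ equals $f_{vw}(e_1,e_2)$ for some $e_1,e_2$ with the signatures of $b_v,b_w$. Take $a^w$ with $w$-component $e_2$. Every type on the branch in $\Out(e_1,a^w)$ is then the type of an extension of $b$. Since $\sigma(e)=\sigma(e_1)$, there is $\tilde a^w$ with $\Out(e,\tilde a^w)=\Out(e_1,a^w)$. Use $\tilde a^w$ on this branch.

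Applied to the roots, the claim gives $(\dagger)$.

(2) The last bound follows from (1). For the others, root each tree at a centre. Every non-root agent then has height $0$ if $\lambda(\Gamma)\le3$, and height at most $1$ if $\lambda(\Gamma)\le5$. Apply (1), and let $M\ge1$ bound the numbers of actions of non-root agents. For each joint action of the non-root agents of a tree, and each type on that tree to which it can be completed, keep one action of the root that completes it so. At most $TM^n$ actions of the root remain. The $\Out$ sets of the remaining tuples are unchanged.
\end{proof}

\subsection{Cycles with Leaders}

The next proof alternates two operations. A leader of the whole graph is confined to few actions and absorbed into the labels. A graph with a separating agent is cut there, and the two parts are treated independently.

\begin{lemma}\label{lem:leader}
If every cycle of $\Gamma$ has a leader, then $(\Gamma,\C)$ has bound $\exp_{2n-2}(\poly(T))$.
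\end{lemma}
\begin{proof}
We use induction on $n$. The hypothesis passes to the subgraph induced on any $X\subseteq N$, with the family $\{C\cap X\mid C\in\C\}$. For $n\le2$ apply Lemma~\ref{lem:forest}. For $n\ge3$, either $\Gamma$ is 2-connected or $\Gamma-v$ is disconnected for some $v$. Let $\A$ have at most $T$ types.

\emph{Case 1: $\Gamma$ is 2-connected.} Any two agents lie on a common cycle, so some agent dominates both. As $N$ is finite, some agent $z$ dominates everybody. She belongs to every nonempty coalition of $\C$.

Choose $Z\subseteq A_z$ with $|Z|\le T$ such that every type occurs with $z$ playing in $Z$. Define a form $\A'$ on $\Gamma-z$ with the same actions. The label of $a\in A_K$ consists of $f_K(a)$ and, if $K\cup\{z\}$ is a clique, the list $(f_{K\cup\{z\}}(a,c))_{c\in Z}$. The type of $\alpha$ in $\A'$ determines, and is determined by, the types $f(\alpha,c)$ for $c\in Z$. So $\A'$ has at most $T^T$ types, and we have maps $\rho_c$ sending the type of $\alpha$ to $f(\alpha,c)$.

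Take a substitute $\B'$ for $\A'$ by induction. Obtain $\B$ by giving $z$ the actions in $Z$ with their old labels, and reading the other labels off the lists in $\B'$. Let $C\in\C\cup\{N\}$ contain $z$, and let $(b,c)\in B_C$ with $c\in Z$. There is $a$ with $\Out_{\A'}(a)\subseteq\Out_{\B'}(b)$. Applying $\rho_c$ gives $\Out_\A(a,c)\subseteq\Out_\B(b,c)$. The only other coalition is $\emptyset$, for which $(\dagger)$ follows from the choice of $Z$.

\emph{Case 2: $\Gamma-v$ is disconnected.} Write $N=N_1\cup N_2$, where both parts are proper, $N_1\cap N_2=\{v\}$, and every clique lies in one part. Let $\A_1,\A_2$ be the restrictions of $\A$. The type of a profile is the pair of its types on $N_1$ and $N_2$.

For $e\in A_v$, let $\sigma(e)$ list the families $\{\Out_{\A_1}(a)\mid a\in A_X,\ a_v=e\}$ for all $X$ with $v\in X\subseteq N_1$. Append $\sigma(e)$ to the label of $e$ in both $\A_1$ and $\A_2$. The extended forms have at most $\exp_2(\poly(T))$ types. Take substitutes $\B_1,\B_2$ for them by induction.

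In $\B$, an action of $v$ is a pair of actions of $v$, one from each $\B_j$, with the same extended label. Such pairs exist, because both forms have exactly the extended labels of $A_v$. All other actions and all labels are taken from the corresponding $\B_j$, with $\sigma$ erased.

Let $C\in\C\cup\{N\}$ and $b\in B_C$. Split $b$ into tuples $b^1,b^2$ of $\B_1,\B_2$, and take $a^1,a^2$ by $(\dagger)$ for the extended forms.

If $v\notin C$, let $a=(a^1,a^2)$. For any extension $\alpha$ of $a$, its extended type on $N_j$ is that of some extension of $b^j$. The actions of $v$ in these two extensions both have the extended label of $\alpha_v$. They therefore form an action in $\B$, and $f(\alpha)\in\Out_\B(b)$.

If $v\in C$, the inclusions imply that $a^j_v$ has the extended label of $b^j_v$. Hence $\sigma(a^1_v)=\sigma(a^2_v)$. So there is $\tilde a^1\in A_{C\cap N_1}$ with $\tilde a^1_v=a^2_v$ and $\Out_{\A_1}(\tilde a^1)=\Out_{\A_1}(a^1)$. For the union $a$ of $\tilde a^1$ and $a^2$ we get
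\[
\Out_\A(a)=\Out_{\A_1}(a^1)\times\Out_{\A_2}(a^2)\subseteq\Out_\B(b).
\]

In both cases we pass to fewer agents at the cost of at most two exponentials in the number of types. This gives the stated bound.
\end{proof}

\subsection{Cycles without Leaders}

For a propositional formula $\theta$, we call the following formulas \emph{sentences}:
\[
\forall\theta:=\co{\emptyset}\nx\theta,\qquad \forall_C\exists\,\theta:=\neg\co{C}\nx\neg\theta .
\]
The first, which we call \emph{universal}, says that every profile makes $\theta$ true. The second says that every $C$-tuple extends to a profile making $\theta$ true. A conjunction of sentences is satisfiable iff it holds under this reading for some nonempty finite sets $A_i$, with each atom $p$ interpreted by a boolean function on $A_{\ctr(p)}$. Indeed, such an interpretation gives a model with one initial state and an absorbing state for each valuation. Agents who control no atom of $\theta$ are irrelevant to the sentence, whether or not they belong to $C$.

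A \emph{domino system} is a finite set $D$ of tiles with relations $H,V\subseteq D^2$. It \emph{tiles the torus of side $M$} if there is $t:\Z_M^2\to D$ such that $(t(u,v),t(u+1,v))\in H$ and $(t(u,v),t(u,v+1))\in V$ for all $u,v$. It is undecidable whether a given system tiles some torus \cite{GK72}.

\begin{proposition}\label{prop:undec}
If some cycle of $\Gamma$ has no leader, then $\Sat(\Gamma,\C)$ is undecidable, even for conjunctions of sentences.
\end{proposition}
\begin{proof}
Restrict domination to the cycle. It has no greatest element, so its maximal elements are not all equivalent. Going round the cycle, we find two inequivalent maximal agents with no maximal agent between them. Number the cycle $0,\dots,k-1$ so that these are $0$ and $j$, and $1,\dots,j-1$ are not maximal. None of $1,\dots,j$ dominates $0$, none of $0,\dots,j-1$ dominates $j$, and no agent on the cycle dominates both.

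Edge $i$ joins $i$ and $i+1$ modulo $k$. It carries atoms $d_i^\varepsilon$ for $\varepsilon\in\{-1,0,1\}$. In the intended interpretation the actions are elements $x_i\in\Z_M$, and $d_i^\varepsilon$ means $x_{i+1}-x_i=\varepsilon$. Given a domino system, we write three groups of sentences.

\emph{(A) Closing the cycle.} For all $\varepsilon_0,\dots,\varepsilon_{k-1}\in\{-1,0,1\}$ with sum $0$, and every $i$, include
\[
\forall\Big(\bigwedge_{l\ne i}d_l^{\varepsilon_l}\to d_i^{\varepsilon_i}\Big).
\]

\emph{(B) Generating actions.} Let $\varepsilon_0=1$ and $\varepsilon_1=\dots=\varepsilon_{k-2}=0$. Each $w\in\{1,\dots,k-1\}$ fails to dominate some agent in $\{0,\dots,w-1\}$. So some $C\in\C$ meets that set and omits $w$. Let $c$ be the largest member of $C$ in that set, and include
\[
\forall_C\exists\bigwedge_{c\le i<w}d_i^{\varepsilon_i}.
\]
Since $c\in C$ and $c+1,\dots,w\notin C$, this says that every action of $c$ extends along $c,\dots,w$ with the prescribed atoms true. By induction on $w$, every action of $0$ extends in this way along $0,\dots,w$. In particular, it extends to a profile satisfying $d_0^1\land d_1^0\land\dots\land d_{k-2}^0$.

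Include the corresponding sentences for the reverse traversal $j,j-1,\dots,j+1$, prescribing $d_i^0$ on each edge traversed. Together with (A), they imply that every action of $j$ extends to a \emph{level} profile, meaning one that satisfies $d_i^0$ for all $i$.

\emph{(C) Tiles.} Further atoms on edges $0$, $1$ and $k-1$ name tiles $t_0$, $t_1$ and $t_{k-1}$. Universal sentences require that each of these edges names exactly one tile, and that the following hold whenever $d_i^0$ holds for all $2\le i\le k-2$:
\begin{align*}
d_{k-1}^0&\to t_0=t_1, & d_{k-1}^{-1}&\to(t_0,t_1)\in H,\\
d_1^0&\to t_0=t_{k-1}, & d_1^{1}&\to(t_0,t_{k-1})\in V.
\end{align*}

Suppose $t$ tiles the torus of side $M$. Use the intended interpretation, with $t_0=t(x_0,x_1)$, $t_1=t(x_2,x_1)$ and $t_{k-1}=t(x_0,x_{k-1})$. Groups (A) and (B) hold by arithmetic in $\Z_M$. Group (C) holds because its premise gives $x_2=x_{k-1}$.

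Conversely, suppose all the sentences hold. Let $a^0$ be a level profile. Given $a^m$, extend $a^m_0$ to a profile $b$ satisfying $d_0^1\land d_1^0\land\dots\land d_{k-2}^0$, and extend $b_j$ to a level profile $a^{m+1}$. Apply (A) first to $(b_0,\dots,b_j,a^{m+1}_{j+1},\dots,a^{m+1}_{k-1})$ and then to $(a^m_0,a^m_1,a^{m+1}_2,\dots,a^{m+1}_{k-1})$. This gives, in turn,
\[
d_{k-1}^{-1}(a^{m+1}_{k-1},a^m_0)\qquad\text{and}\qquad d_1^1(a^m_1,a^{m+1}_2).\tag{$*$}
\]
Put $t(u,v)=t_0(a^u_0,a^v_1)$, and apply (C) to the profiles $(a^u_0,a^v_1,a^w_2,\dots,a^w_{k-1})$. Taking $w=u$ and $w=v$ gives
\[
t_1(a^v_1,a^u_2)=t(u,v)=t_{k-1}(a^v_{k-1},a^u_0).
\]
Taking $w=u+1$ and $w=v+1$ and using $(*)$ now gives $(t(u,v),t(u+1,v))\in H$ and $(t(u,v),t(u,v+1))\in V$. There are finitely many profiles, so $a^m=a^{m+M}$ for some $m$ and some $M\ge1$. The restriction of $t$ to $\{m,\dots,m+M-1\}^2$ tiles the torus of side $M$.
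\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
For every sharing graph $\Gamma$ and every family $\C$ of coalitions with $\emptyset\in\C$, the following are equivalent:
\begin{enumerate}
\item every cycle of $\Gamma$ has a leader;
\item satisfiability of $\ATL(\C)$ on local CGS-SPC over $\Gamma$ is decidable;
\item this problem is decidable for next-time formulas of modal depth one;
\item the $\ATL(\C)$ formulas valid on these structures are recursively enumerable.
\end{enumerate}
When these conditions hold, $\Sat(\Gamma,\C)$ is in $(2n-1)$-NEXPTIME.
\end{thm}
\begin{proof}
Assume (1). By Lemmas~\ref{lem:models}, \ref{lem:small} and \ref{lem:leader}, it suffices to guess a model of size $\exp_{2n-1}(\poly(|\varphi|))$, check its locality and evaluate $\varphi$. This gives (2) and the bound. Clearly (2) implies (3) and (4). By Proposition~\ref{prop:undec}, (3) implies (1). Finally, the satisfiable formulas are recursively enumerable because models are finite, so (4) implies (2).
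\end{proof}

\section{Computational Complexity of Satisfiability}\label{sec:complexity}

We now allow all coalitions, so that the decidable cases are the forests. We return to restricted families at the end of the section.

\subsection{A Deterministic Upper Bound}

Lemmas~\ref{lem:small} and~\ref{lem:forest} give nondeterministic algorithms. When the longest path has six agents, only the two central agents of a tree need the largest action sets, and these sets can be computed rather than guessed.

\begin{lemma}\label{lem:six}
Let $\Gamma$ be a forest with $\lambda(\Gamma)\le6$. Given label sets with $\prod_K|\Lambda_K|\le T$, one can compute in time $\exp_2(\poly(T))$ a list of forms that contains a $2^N$-substitute for every form with these label sets.
\end{lemma}
\begin{proof}
Each $\Out$ set is the product of its parts on the trees, so we may assume that $\Gamma$ is a tree. If $\lambda(\Gamma)\le5$, list all forms within the bound of Lemma~\ref{lem:forest}. Otherwise let $vw$ be the central edge. It divides the tree into two \emph{sides}.

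The \emph{specification} of a form consists of the families $\mathcal F_C=\{\Out(a)\mid a\in A_C\}$ for $C\subseteq N$. Another form is a substitute iff it \emph{meets} the specification, that is, iff the $\Out$ set of each $C$-tuple includes a member of $\mathcal F_C$. There are $\exp_2(\poly(T))$ candidate specifications. For each of them we run a search that finds a form meeting it, provided it is the specification of some form.

In that case, Lemma~\ref{lem:forest}(1) with root $v$ gives a form $\B$ that meets it and in which every agent other than $v,w$ has at most $\exp_1(\poly(T))$ actions. Enumerate the $\exp_2(\poly(T))$ possibilities for the restriction of $\B$ to these agents, and consider the correct one. A \emph{row} of $v$ specifies a label for $v$ and an edge label against every action of every neighbour other than $w$. Rows of $w$ are defined symmetrically. There are $\exp_2(\poly(T))$ rows.

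The \emph{trace} of a row $r$ of $v$ is the set of pairs $(C,X)$ where $C\ni v$ is a subset of the side of $v$, and $X$ is the $\Out$ set, on that side, of a $C$-tuple in which $v$ plays $r$. Again the definition for $w$ is symmetric. A label $l$ of $vw$ is \emph{good} for rows $r,r'$ of $v,w$ if $X\times\{l\}\times X'$ includes a member of $\mathcal F_{C\cup C'}$ for all $(C,X)$ in the trace of $r$ and $(C',X')$ in the trace of $r'$. In $\B$, the label of any two actions of $v,w$ is good for their rows.

Call a subset of a trace a \emph{piece} if it has at most $T$ elements. There are only $\exp_1(\poly(T))$ possible pieces. We can therefore enumerate all pairs of sets of pieces, and consider the sets $P,P'$ of those that occur for $v,w$ in $\B$. Let $R$ be the set of all rows of $v$ whose pieces all lie in $P$. Define $R'$ from $P'$ likewise. These sets contain the rows of $\B$.

Every pair in $R\times R'$ has a good label. Otherwise, choose for each label one violation of goodness. This yields a piece in $P$ and a piece in $P'$ that together exclude all labels. They belong to two actions of $\B$, whose label is good, a contradiction.

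Now give $v$ the actions $R\times\Z_T$ and $w$ the actions $R'\times\Z_T$. Let the sum of their numbers select surjectively among the good labels of their rows. This form meets the specification for all coalitions containing both $v$ and $w$. While some tuple of a coalition containing exactly one of them violates it, delete the row that the tuple uses.

As long as all rows of $\B$ are present, every combination of two rows and a label that occurs in $\B$ is available. So if $C$ omits $v$ or $w$, a $C$-tuple using only rows of $\B$ has an $\Out$ set that includes that of a $C$-tuple of $\B$. Hence no row of $\B$ is ever deleted, and the final form also meets the specification for coalitions containing neither agent. Each run takes time $\exp_2(\poly(T))$. Runs that fail to produce a form are discarded.
\end{proof}

\subsection{Counters}

Our lower bounds use conjunctions of sentences. We let an agent play several \emph{roles}, each with its own actions and atoms, provided no sentence mentions two roles of the same agent. This does not affect satisfiability. In one direction, an agent's action is a tuple of actions of her roles. In the other, each role receives the action set of its agent. We say that sentences \emph{enforce} a property if it holds in every interpretation satisfying them. Each construction also comes with an intended interpretation that satisfies them.

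A \emph{counter of size $M$} is a role whose actions have values in $\Z_M$, all of which occur, with a private atom true exactly for the value $0$. A \emph{grid of side $M$} is a role whose actions have values in $\Z_M^2$, all of which occur.

A \emph{basic} counter $x$, of size $2^\ell$, stores its value in $\ell$ private atoms. To make all values occur, use a similar role $y$ of any other agent. State that every $x$ has a $y$ with value $\val(x)+1$, and that every $y$ has an $x$ with value $\val(y)$. Basic grids of side $2^\ell$ are obtained likewise. The values of basic roles can be compared by propositional formulas of polynomial size.

Let $u,x,y,u'$ be roles of four agents forming a path, where $u,u'$ are counters of size $M$. The counters are \emph{matched} if, for $\varepsilon\in\{0,1\}$ and every $\theta$ over the atoms of these four roles, a sentence of polynomial size can say
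\[
\text{$\theta$ holds whenever }\val(u')=\val(u)+\varepsilon.\tag{$\mathrm M_\varepsilon$}
\]
Let $\mathcal D$ be a deterministic automaton that reads $r$ words of length $M$ in parallel, with some of its accepting states \emph{marked}. A nonempty set of accepted tuples is \emph{closed} if every component of every member is the first component of some member.

\begin{lemma}\label{lem:words}
If $u,u'$ are matched, sentences of polynomial size enforce the following. Every action of $x$ and of $y$ carries a tuple accepted by $\mathcal D$. Its letters at position $\val(u)$, respectively $\val(u')$, are given by atoms on the edge $ux$, respectively $yu'$. A private atom tells whether its run ends in a marked state. The two roles carry the same set of tuples, and this set is closed. Conversely, every closed set arises in this way.
\end{lemma}
\begin{proof}
Let the atoms on each of $ux$ and $yu'$ name exactly one transition of $\mathcal D$. Put an atom $\mathit{copy}$ on $xy$, and state that every $x$ has a $y$ with $\mathit{copy}$ and conversely. By $(\mathrm M_0)$, require that $\mathit{copy}$ implies that the two transitions are equal. Each action of $x$ or $y$ then has a well-defined transition at each position.

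By $(\mathrm M_1)$, require the following whenever $\mathit{copy}$ holds. If $\val(u')\neq0$, the transition on $ux$ ends where the one on $yu'$ starts. If $\val(u')=0$, the former ends in an accepting state, the latter starts in the initial state, and the private atoms of $x$ and $y$ tell whether that accepting state is marked. Thus every action carries an accepting run.

For $2\le i\le r$ put an atom $\mathit{link}_i$ on $xy$, and state that every $x$ has a $y$ with $\mathit{link}_i$. By $(\mathrm M_0)$, require that $\mathit{link}_i$ implies that the $i$th word of $x$ equals the first word of $y$. This gives closure.

Conversely, take a closed set as the action set of both roles, and interpret all atoms as described.
\end{proof}

Apply the lemma to the pairs $(c,c+1)$ with $c\in\Z_{2^M}$, written in binary, marking $c=0$. The only closed set is the set of all such pairs, so $x$ and $y$ become counters of size $2^M$. With the triples $(c,\,c+(1,0),\,c+(0,1))$ for $c\in\Z_{2^M}^2$, they become grids of side $2^M$.

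For $h\ge1$ the following problem is $h$-NEXPTIME-hard: given a domino system, a distinguished tile and $\ell$ in unary, can the torus of side $\exp_h(\ell)$ be tiled using that tile? This is the bounded domino problem of \cite[Section~6.1]{BGG97}, with the initial row encoded in the tiles.

Call two grids $x,x'$ of side $\exp_h(\ell)$, played by different agents, \emph{comparable} if a sentence of polynomial size can impose any given condition on their private atoms whenever $\val(x')=\val(x)+o$, for each offset $o\in\{(0,0),(1,0),(0,1)\}$. Let private atoms of each grid name a tile. For the three offsets, impose that the tiles are equal, related by $H$, and related by $V$. Use $\forall_\emptyset\exists$ to say that the distinguished tile occurs. The first condition makes the tile a function of the value, so these sentences describe exactly the required tilings. To prove $h$-NEXPTIME-hardness it therefore suffices to enforce two comparable grids of side $\exp_h(\ell)$.

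\subsection{The Classification}

\begin{thm}\label{thm:complexity}
Let $\Gamma$ be a fixed sharing graph with at least two agents. Satisfiability of $\ATL$, with all coalitions, on local CGS-SPC over $\Gamma$ is undecidable if $\Gamma$ has a cycle. If $\Gamma$ is a forest, it is
\begin{enumerate}
\item NEXPTIME-complete if $\lambda(\Gamma)\le3$;
\item 2-NEXPTIME-complete if $\lambda(\Gamma)\in\{4,5\}$;
\item 3-EXPTIME-complete if $\lambda(\Gamma)=6$;
\item 3-NEXPTIME-complete if $\lambda(\Gamma)\ge7$.
\end{enumerate}
The lower bounds hold for next-time formulas of modal depth one.
\end{thm}
\begin{proof}
Undecidability follows from Theorem~\ref{thm:main}. For membership in (1), (2) and (4), guess a model within the bounds of Lemmas~\ref{lem:small} and~\ref{lem:forest}. For (3), recall that Step 2 of Lemma~\ref{lem:small} works with any substitute, and that its label sets depend only on $\varphi$. Compute the list of Lemma~\ref{lem:six} for them. Then try every valuation of $2^{O(|\varphi|)}$ states and, at each state, every listed form and every choice of the maps $\pi_t$. There are triply exponentially many candidates, each of triply exponential size.

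For hardness, number the agents along a longest path $1,2,\dots$, and put $M_h=\exp_h(\ell)$.

(1) Basic grids on any two agents are comparable by universal sentences.

(2) Put basic counters on agents $1$ and $4$. They are matched by universal sentences. Lemma~\ref{lem:words} gives grids of side $M_2$ on $2$ and $3$. Each offset relation is an equality between a word of $2$ and a word of $3$. To impose $\theta$ when these words are equal, write
\[
\forall_{\{2,3\}}\exists\,\big(\theta\lor(\text{the counters on $1$ and $4$ agree and the two letters differ})\big).
\]
So the grids are comparable.

(3) Apply Lemma~\ref{lem:words} to the path $1,2,3,4$ to obtain a counter $u$ of size $M_2$ on $2$, whose words are read against a basic counter on $1$. The path $6,5,4,3$ likewise gives a counter $u'$ on $5$, read against a basic counter on $6$. The relation $\val(u')=\val(u)+\varepsilon$ is an equality between a word of $u$ and a word of $u'$. Hence, for fresh roles $x,y$ of $3,4$, the counters are matched by
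\[
\forall_{\{2,3,4,5\}}\exists\,\big(\theta\lor(\text{the counters on $1$ and $6$ agree and the two letters differ})\big).
\]
Thus Lemma~\ref{lem:words} applies to $x,y$ with words of length $M_2$.

Every language in 3-EXPTIME is accepted by an alternating machine that halts on all branches and uses space $M_2$, with $\ell$ polynomial in the input length \cite{CKS81}. Assume that its branching is binary. Let $\mathcal D$ accept the triples $(c,c',c'')$ of configurations in which one of the following holds:
\begin{itemize}
\item $c$ is universal and $c',c''$ are its two successors;
\item $c$ is existential and $c'=c''$ is one of its successors;
\item $c=c'=c''$ is accepting.
\end{itemize}
Mark the triples in which $c$ is the initial configuration. This automaton has polynomial size. The machine accepts iff some closed set contains a marked triple, and one further sentence says that a marked triple occurs.

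(4) The construction of (3), applied to the grid automaton, gives a grid $x$ of side $M_3$ on agent $3$. Its words are read against the counter $u$ on $2$, whose own words are read against a basic counter on $1$. Its mirror image on agents $7,\dots,2$ gives a grid $x'$ on agent $5$. To compare the grids we copy their words so that both are read against a single counter on agent $4$.

Use the path $3,4,5,6$ to obtain a fresh counter $z$ of size $M_2$ on $4$, read against a basic counter on $3$. Take a basic counter on $5$ and new letter atoms on the edge $45$. A universal sentence says that the old and new letters of $z$ agree whenever the two basic counters agree. Now $z$ can be read from either side.

Put new letter atoms on the edge between $x$ and $z$. Require that they agree with the letters on $ux$ whenever $\val(u)=\val(z)$. As in (3), this is a sentence $\forall_{\{2,3,4\}}\exists$, in which the basic counters on $1$ and $5$ may exhibit a position where $u$ and $z$ differ. The words of $x$ can then be read against $z$. Do the same for $x'$, using the coalition $\{4,5,6\}$ and the basic counters on $3$ and $7$. The grids are now comparable by
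\[
\forall_{\{3,5\}}\exists\,\big(\theta\lor(\text{the relevant letters of $x$ and $x'$ differ at position }\val(z))\big).\qedhere
\]
\end{proof}

The classification tells us when exclusive control can be restored. Let $\mathrm{EPC\text{-}Sat}$ be the satisfiability problem for $\ATL$ on CGS-EPC, where the list of agents and the owners of the atoms are part of the input. A reduction to this problem may thus add dummy agents and atoms, as the one in \cite{BGH17} does.

\begin{cor}
Let $\Gamma$ have at least two agents. There is a computable many-one reduction from $\Sat(\Gamma)$ to $\mathrm{EPC\text{-}Sat}$ if and only if $\Gamma$ is a forest. There is a polynomial-time one if and only if $\Gamma$ is a disjoint union of stars.
\end{cor}
\begin{proof}
On an edgeless graph, keeping one action per label gives the bound $g(T)=T$ for every $n$. By Lemma~\ref{lem:small}, a satisfiable formula then has a model of size $2^{O(n^2|\varphi|)}$. With Example~\ref{ex:epc} and the proof of Theorem~\ref{thm:complexity}(1), this shows that $\mathrm{EPC\text{-}Sat}$ is NEXPTIME-complete. The first claim follows.

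The forests with $\lambda(\Gamma)\le3$ are the disjoint unions of stars, where an isolated agent counts as a star. Every other forest contains a path of four agents, so its problem is 2-NEXPTIME-hard. By the nondeterministic time hierarchy theorem, that problem is not in NEXPTIME.
\end{proof}

On forests the complexity stops at the third exponential. Cycles with leaders have no such limit.

\begin{thm}\label{thm:tower}
For every $k\ge1$ there is a pair $(\Gamma,\C)$ with $4k$ agents for which $\Sat(\Gamma,\C)$ is decidable and $k$-NEXPTIME-hard.
\end{thm}
\begin{proof}
Layer $j$, for $1\le j\le k$, has agents $z_j,z'_j,y_j,y'_j$. For $j<k$, let $z_j,z'_j,z_{j+1},z'_{j+1}$ form a clique. Join $y_{j+1}$ to $z_{j+1}$ and $z'_j$, and join $y'_{j+1}$ to $z'_{j+1}$ and $z_j$. Put $P_j=\{z_i,z'_i\mid i\le j\}$, so that $P_0=\emptyset$. The family $\C$ consists of all sets $P_j$ and $P_{j-1}\cup\{y_j,y'_j\}$.

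Let $j$ be the lowest layer met by a cycle. Neither $y_j$ nor $y'_j$ has two neighbours in layers $\ge j$, so neither is on the cycle. Hence the cycle contains $z_j$ or $z'_j$, and every coalition meeting it includes $P_j$. So it has a leader, and the problem is decidable.

We make $z_j,z'_j$ counters of size $\exp_j(\ell)$ such that equality, and succession in both directions, are expressed by propositional formulas. For $j=1$ use basic counters with helpers $y_1,y'_1$. For the step, these formulas match $z_j$ and $z'_j$ by universal sentences. Apply Lemma~\ref{lem:words} to the paths $z_j,z_{j+1},y_{j+1},z'_j$ and $z'_j,z'_{j+1},y'_{j+1},z_j$. The only non-universal sentences needed say that each action of one middle agent has a partner at the other. They can be written with $P_{j+1}$ and $P_j\cup\{y_{j+1},y'_{j+1}\}$. The same coalitions, with $j=0$, serve for the basic counters.

It remains to express equality between a given word of $x=z_{j+1}$ and a given word of $x'=z'_{j+1}$. Take atoms $\mathit{before}$, $\mathit{upto}$ and $\mathit{eq}$ with controllers $\{z'_j,x,x'\}$, $\{z_j,x,x'\}$ and $\{x,x'\}$. Impose the following by universal sentences:
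\begin{itemize}
\item if $\val(z'_j)=0$, then $\mathit{before}$;
\item if $\val(z'_j)=\val(z_j)$, then $\mathit{upto}$ holds iff $\mathit{before}$ holds and the two letters agree;
\item if $\val(z'_j)=\val(z_j)+1\ne0$, then $\mathit{before}\leftrightarrow\mathit{upto}$;
\item if $\val(z'_j)=\val(z_j)+1=0$, then $\mathit{eq}\leftrightarrow\mathit{upto}$.
\end{itemize}
By induction on the position, $\mathit{before}$ says that the words agree before $\val(z'_j)$, and $\mathit{upto}$ says that they agree up to and including $\val(z_j)$. So $\mathit{eq}$ says that they are equal. Using grids instead of counters in layer $k$ gives two comparable grids of side $\exp_k(\ell)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined when satisfiability of $\ATL$ is decidable under local shared control, for every sharing graph and every family of coalitions containing the empty one. For the full language we have also found the exact complexity. These results answer the question of what shared control adds: with all coalitions available, one cycle in the sharing graph makes the logic non-axiomatisable, and a path of four agents already rules out a polynomial reduction to exclusive control.

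Several variants are not covered. Our lower bounds carry over to $\ATL^*$, but our algorithms are for $\ATL$. The lower bounds that use shared atoms also rely on their next values depending on the whole actions of the controllers, so they do not apply as they stand to issue-by-issue rules. Finally, a sharing graph that allows a group to share an atom allows each of its subgroups to do so. It would be interesting to know what replaces the notion of a leader when the admissible groups and the admissible coalitions are both arbitrary.

\end{document}
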